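\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\goal}{\mathrm{Goal}()}
\newcommand{\spl}{\mathrm{split}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\yy}{\mathbf{y}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Combined Tractability of Bounded-Body ICG-Datalog\\
on Treelike Instances via Rule Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
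We revisit a theorem of Amarilli, Bourhis, Monet, and Senellart on
intensional-clique-guarded Datalog with stratified negation (ICG-Datalog). It
states that, over a fixed signature, a program $P$ of body size $p$ can be
evaluated on an instance $I$ of treewidth $k$ in time
$f(k,p)\cdot|I|\cdot|P|$. Their proof goes through alternating two-way tree
automata and cyclic circuits. We give a short proof that uses neither: eliminate
the variables of each rule in every possible order, instantiate the resulting
rules inside the bags of a tree decomposition, and run unit propagation. The
only black box is Bodlaender's algorithm. A variant of the proof avoids that
too, and makes $f$ polynomial in $k$ for each fixed $p$. Provenance circuits and
automata are recovered as corollaries, under the same parameterization.
\end{abstract}

\section{Introduction}

Deciding whether a database satisfies a query is expensive when both are part of
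the input, that is, in \emph{combined complexity}~\cite{vardi}. The problem
becomes easier if the query has a simple shape, as for acyclic conjunctive
queries~\cite{yannakakis}. It also becomes easier if the database is
\emph{treelike}, i.e., has bounded treewidth: each fixed query of monadic
second-order logic then takes linear time~\cite{courcelle}, although the
automata behind this result can be nonelementary in the query.

Amarilli, Bourhis, Monet, and Senellart~\cite{abms} found a recursive language
whose cost on treelike instances is linear in the query as well as in the data.
This language, \emph{ICG-Datalog}, is stratified Datalog in which the variables
of each intensional body atom must pairwise occur together in extensional body
atoms. Their main theorem is that, over a fixed signature, a program $P$ can be
evaluated on an instance $I$ in time $f(k,p)\cdot|I|\cdot|P|$, where $k$ is the
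treewidth of $I$ and $p$ measures the size of rule bodies. It applies, among
others, to monadic Datalog with bounded bodies and to Boolean two-way regular
path queries. To prove it, they encode the instance as a labeled tree, compile
the program to a new kind of two-way automaton, and evaluate that automaton
through a cyclic circuit.

This paper asks: \emph{Can the theorem be proved by simply grounding the
program?} A program without variables can be evaluated in linear time, so only
the size of the grounding is at stake. The obstacle is that a rule may match
facts that lie in many different bags of a tree decomposition. Even on a star
with edges in both directions, the body $E(x,y)\land E(y,z)$ has quadratically
many matches.

Our main contribution is a short proof of the full theorem along these lines. It
rests on one observation: in any match of a rule whose atoms each fit in a bag,
there is a variable $x$ such that all atoms containing $x$ fit in the
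\emph{same} bag. We cut these atoms off as a separate rule, link it to the
remainder by a fresh predicate, and continue with one variable fewer. The right
choice of $x$ depends on the match, so we prepare all choices in advance, at a
cost that depends only on $p$. It then suffices to instantiate each rule inside
single bags. The head of a rule is treated like any other atom when we cut, which
removes the need to navigate the tree.

The only black box in this proof is Bodlaender's algorithm for computing tree
decompositions~\cite{bodlaender}, on which the original proof also relies. Our
second contribution is to remove it: $p$ rounds of a greedy minimum-degree
ordering give sets that can stand in for the bags. This makes the proof
elementary from start to finish, and the factor $f(k,p)$ becomes polynomial in
$k$ for each fixed $p$. Finally, the provenance circuits and automata
of~\cite{abms} can be read off our ground program. We do not treat the larger
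language, with unguarded negation, of the later journal
version~\cite{abmsjournal}.

\subparagraph*{Outline.}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:existing} discusses
earlier work. Section~\ref{sec:main} states and proves the main theorem. The
remaining sections are complements: Section~\ref{sec:orders} removes
Bodlaender's algorithm, and Section~\ref{sec:provenance} states the corollaries
on circuits and automata, which are proved in the appendix.

\section{Preliminaries}
\label{sec:prelim}

As in~\cite{abms}, we fix a relational signature $\sigma$ with some relation of
positive arity. Its relations are called \emph{extensional}. An \emph{instance}
$I$ is a finite set of facts over $\sigma$, and $\dom(I)$ is the set of their
elements. We work on a RAM, with elements and predicates named by integers
linearly bounded in the input size, and we count all sizes as at least~$1$. A
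running time is \emph{FPT-linear} in $N$, for parameters $k$ and $p$, if it is at
most $f(k,p)\cdot N$ for a computable function $f$.

\subparagraph*{Stratified Datalog.}
A \emph{program} $P$ is a finite set of constant-free \emph{rules}
$H\leftarrow\psi$ over $\sigma$ and some further \emph{intensional} predicates,
including a nullary predicate Goal. The \emph{head} $H$ is an intensional atom.
The \emph{body} $\psi$ is a conjunction of \emph{literals}, each of which is an
atom or a negated intensional atom. By the \emph{atoms of a rule} we mean its
head and all atoms in its body, negated or not. In an input program, every head
variable must occur in the body. We do not require this of the rules that we
construct.

An \emph{assignment} $\mu$ for a rule $r$ maps its variables to $\dom(I)$, and
yields a ground rule $\mu(r)$, called an \emph{instantiation} of $r$. A set of
facts \emph{satisfies} a ground rule if it contains the head or makes the body
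false.

All programs are \emph{stratified}~\cite{ahv}. This means that each predicate has
a \emph{stratum} in $\mathbb{N}$, equal to $0$ exactly for extensional
predicates, such that the strata in the body of a rule are at most that of its
head, and strictly smaller for negated atoms. Strata can be found in linear time
by topologically sorting the strongly connected components of the dependency
graph of the predicates.

The \emph{result} $\Pi(I)$ of a stratified set $\Pi$ of ground rules is defined
as follows. Start from $I$. For $s=1,2,\ldots$, repeatedly add heads of stratum
$s$ of rules whose body is true, until no new such head can be added. Two
properties are immediate:
\begin{enumerate}[label=(S\arabic*),leftmargin=3em,itemsep=0pt]
\item $\Pi(I)$ satisfies every rule of $\Pi$.
\item Each fact of stratum $s\geq1$ in $\Pi(I)$ is the head of a rule of $\Pi$
whose body is true in $\Pi(I)$, and whose body literals of stratum $s$ are facts
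that were added earlier.
\end{enumerate}
We write $P(I)$ for the result of the set of all instantiations of rules of $P$,
and $I\models P$ if $\goal\in P(I)$.

\subparagraph*{Treewidth.}
A \emph{tree decomposition} of a graph is a rooted tree $T$ whose nodes carry
sets of vertices, called \emph{bags}. Each edge must lie in a bag, and the nodes
whose bag contains a given vertex must form a nonempty subtree. The \emph{width}
of $T$ is its largest bag size minus one, and the \emph{treewidth} of the graph
is the least possible width. The treewidth of $I$ is that of its \emph{Gaifman
graph}, in which two distinct elements of $\dom(I)$ are adjacent if they occur in
a common fact. (Asking instead that every fact lie in a bag is equivalent, by
Lemma~\ref{lem:deepest} below.)

\begin{theorem}[Bodlaender~\cite{bodlaender}]
\label{thm:bodlaender}
There is a computable function $g$ such that, given a graph with $n\geq1$
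vertices and treewidth at most $k$, a tree decomposition of width at most $k$ can
be computed in time $g(k)\cdot n$.
\end{theorem}

The main proof needs just one property of tree decompositions. It is the
classical existence of simplicial vertices in chordal graphs,
cf.~\cite{gavril}.

\begin{lemma}
\label{lem:deepest}
Fix a tree decomposition and a nonempty set $X$ of vertices. There are an
$a\in X$ and a bag that contains $a$ and every $b\in X$ that shares some bag
with~$a$. In particular, every clique lies in a bag.
\end{lemma}

\begin{proof}
Let $t_a$ be the topmost node whose bag contains $a$, and choose $a\in X$ with
$t_a$ deepest. Suppose that $a$ and $b\in X$ are both in the bag of a node $t$.
Then $t_a$ and $t_b$ are both on the path from $t$ to the root, and $t_a$ is at
least as deep as $t_b$. So $t_a$ lies between $t$ and $t_b$, and its bag
contains~$b$.
\end{proof}

\section{Earlier Approaches}
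\label{sec:existing}

We first recall how the theorem has been proved so far, and then where our
ingredients come from.

\subsection{Evaluation via Automata}

The proof in~\cite{abms} has three stages. The instance is encoded as a tree over
a finite alphabet. The program is compiled to a stratified alternating two-way
automaton, whose states record a subset of a rule body and a partial valuation.
The automaton and the tree are then combined into a cyclic Boolean circuit, or
\emph{cycluit}, which is evaluated in linear time. Each of the last two stages
has its own correctness proof by nested inductions. The journal
version~\cite{abmsjournal} extends the result to clique-frontier-guarded Datalog
and keeps these three stages. We know of no earlier proof by another route.

\subsection{Evaluation via Grounding and Rewriting}

Grounding a program and then solving a propositional Horn problem~\cite{dg} is
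the standard way to evaluate guarded Datalog~\cite{ggv}. Gottlob, Pichler, and
Wei~\cite{gpw} apply it on treelike instances, to quasi-guarded programs that are
written in terms of the tree decomposition. Berwanger and Gr\"adel~\cite{bg}
obtain, without automata, a comparable bound for clique-guarded fixpoint logic of
bounded width and alternation depth. In these languages the guards directly limit
the number of assignments to consider. In ICG-Datalog they do not, since any
conjunctive query over $\sigma$ is a legal rule body.

Splitting rules with fresh predicates is also well known. It is a form of
variable elimination~\cite{dechter}, and is used to shrink groundings in answer
set programming~\cite{mw,bmw} and in Datalog over semirings~\cite{zhao}. These
works consider arbitrary instances, and the exponent in their grounding sizes
depends on a width of the rules. The idea of preparing \emph{all} decompositions
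of a query, because its matches lie in a tree-shaped structure, comes from
guarded logics. Examples are the reduction to acyclic queries of B\'ar\'any,
Gottlob, and Otto~\cite{bgo} and, closest to our rewriting, the splitting of
frontier-guarded rules by Gottlob, Rudolph, and \v{S}imkus~\cite{grs}. The
automaton of~\cite{abms} likewise guesses partitions of rule bodies during its
run.

We claim none of these techniques as new. Our point is that one splitting step,
which makes no distinction between head and body, is enough to prove the theorem
when combined with Lemma~\ref{lem:deepest}.

\section{ICG-Datalog on Treelike Instances}
\label{sec:main}

\begin{definition}[\cite{abms}]
A program is \emph{intensional-clique-guarded} (ICG) if, in each rule body, any
two distinct variables of an intensional literal occur together in some
extensional atom of that body. Its \emph{body size} is the largest number of
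literals in a body times the largest arity of an extensional or intensional
predicate.
\end{definition}

We ignore the trivial case where all bodies are empty. Thus, in a program of body
size $p$, each rule has at most $p$ variables and at most $p$ body literals, and
all arities are at most~$p$. The following is the main theorem of~\cite{abms}.

\begin{theorem}
\label{thm:main}
Over a fixed signature, one can decide whether an instance $I$ of treewidth $k$
satisfies an ICG-Datalog program $P$ of body size $p$ in time
$f(k,p)\cdot|I|\cdot|P|$, for a computable function~$f$.
\end{theorem}

We first rewrite $P$ without looking at the instance. We then ground the new
program inside bags, and check that this preserves the answer and fits the time
bound.

\subparagraph*{Splitting rules.}
The rewriting repeats the following step.

\begin{definition}
Let $x$ be a variable of a rule $r$. Let $\yy$ list the other variables that
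occur with $x$ in some atom of $r$, the head included. Let $S$ be a fresh
\emph{auxiliary} predicate of arity $|\yy|$, in the stratum of the head of $r$.
Distribute the head and the body literals of $r$ between two new rules: those
that contain $x$ go to $r_x$, and the others go to $r_{-x}$. The rule that did
not receive the head gets $S(\yy)$ as its head, and the other rule gets $S(\yy)$
as an extra body atom.

We set $\spl(r)=\{r\}$ if $r$ has no variables, and otherwise
\[
\spl(r)=\bigcup_{x\text{ variable of }r}\bigl(\{r_x\}\cup\spl(r_{-x})\bigr).
\]
We write $P^*$ for the union of the sets $\spl(r)$ for $r\in P$.
\end{definition}

The variables of $r_x$ are $x$ and $\yy$, and the variables of $r_{-x}$ are all
those of $r$ except $x$. So the recursion terminates, and the two rules share
exactly the variables $\yy$. An auxiliary predicate is never negated and occurs
only in rules whose head is in its own stratum, so $P^*$ is stratified. We call
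the other predicates, and the atoms and facts over them, \emph{original}.

\begin{example}
For the rule $r\colon A(x)\leftarrow E(x,y)\land E(y,z)\land A(z)$, the three
possible first steps are:
\begin{align*}
r_z&\colon\ S_1(y)\leftarrow E(y,z)\land A(z)
 & r_{-z}&\colon\ A(x)\leftarrow S_1(y)\land E(x,y)\\
r_y&\colon\ S_2(x,z)\leftarrow E(x,y)\land E(y,z)
 & r_{-y}&\colon\ A(x)\leftarrow S_2(x,z)\land A(z)\\
r_x&\colon\ A(x)\leftarrow S_3(y)\land E(x,y)
 & r_{-x}&\colon\ S_3(y)\leftarrow E(y,z)\land A(z)
\end{align*}
\end{example}

The new rules imply nothing more about the predicates of $r$ than $r$ does:

\begin{lemma}
\label{lem:sound}
Let $J$ be a set of facts that satisfies all instantiations of $r$ and does not
use the predicates created by $\spl(r)$. By adding facts over these predicates,
we can make $J$ satisfy all instantiations of the rules of $\spl(r)$.
\end{lemma}

\begin{proof}
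We use induction on the number of variables; with none, there is nothing to do.
Different choices of $x$ create different predicates, so we can treat each $x$
separately. In some order, $r_x$ and $r_{-x}$ are
\begin{equation}
\label{eq:split}
S(\yy)\leftarrow\psi_1
\quad\text{and}\quad
H\leftarrow S(\yy)\land\psi_2,
\qquad\text{where $r$ is }H\leftarrow\psi_1\land\psi_2.
\end{equation}
Add $S(\nu(\yy))$ to $J$ for every assignment $\nu$ for the first rule that makes
$\psi_1$ true. This satisfies the first rule. If $\mu$ makes the body of the
second rule true, then $\mu$ agrees on $\yy$ with some such $\nu$. As the rules
share only $\yy$, the union $\mu\cup\nu$ is an assignment for $r$. It makes the
body of $r$ true, so $\mu(H)\in J$. Hence all instantiations of both rules are
satisfied, and we conclude by applying the induction hypothesis to $r_{-x}$.
\end{proof}

\subparagraph*{Grounding inside bags.}
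Fix a tree decomposition $T$ of the Gaifman graph of $I$. Call a fact
\emph{covered} if some bag contains all its elements. Call an instantiation
$\mu(r)$ \emph{local} if some bag contains the whole image of $\mu$. The ground
program that we evaluate is
\[
\Pi=\{\text{local instantiations of rules of }P^*\}.
\]
The key step is that local instantiations simulate every instantiation whose
atoms are covered, even if each atom is covered by a different bag.

\begin{lemma}
\label{lem:complete}
Let $M$ be a set of facts that satisfies all local instantiations of the rules of
$\spl(r)$. If all atoms of $\mu(r)$ are covered, then $M$ satisfies $\mu(r)$.
\end{lemma}

\begin{proof}
We use induction on the number of variables of $r$. If there are none, then
$r\in\spl(r)$ and $\mu(r)$ is local. Otherwise, apply Lemma~\ref{lem:deepest} to
the image of $\mu$, obtaining an element $\mu(x)$ and a bag $B$, and split $r$ at
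$x$. Each variable of $\yy$ occurs with $x$ in an atom, so its image shares a bag
with $\mu(x)$. Hence $B$ contains $\mu(x)$ and $\mu(\yy)$.

It follows that $\mu(r_x)$ is local, so $M$ satisfies it. It also follows that
$S(\mu(\yy))$ is covered, so all atoms of $\mu(r_{-x})$ are covered, and $M$
satisfies $\mu(r_{-x})$ by induction. Chaining the two implications
in~\eqref{eq:split} shows that $M$ satisfies $\mu(r)$.
\end{proof}

We now compare $\Pi$ with $P$. This is the only place where guardedness is used.

\begin{proposition}
\label{prp:correct}
If $P$ is ICG, then $\Pi(I)$ and $P(I)$ contain the same covered original facts.
In particular, $I\models P$ if and only if $\goal\in\Pi(I)$.
\end{proposition}

\begin{proof}
Let $M=\Pi(I)$ and $J=P(I)$. By (S1) and Lemma~\ref{lem:sound}, we can add
auxiliary facts to $J$ to obtain a set $J^*$ that satisfies $\Pi$. We use
induction on the stratum $s$. In stratum $0$, both $M$ and $J$ equal $I$. Let
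$s\geq1$, and assume that they agree on the covered original facts of lower
strata. We prove two inclusions, each by induction on the order in which facts
are added.

\emph{Every fact of stratum $s$ in $M$ is in $J^*$.} Take the rule of $\Pi$ given
by (S2) for this fact. Its body literals of lower strata are original and
covered, so they are true in $J^*$. Its other body literals are earlier facts, so
they are in $J^*$ too. As $J^*$ satisfies the rule, it contains the head.

\emph{Every covered fact of stratum $s$ in $J$ is in $M$.} Take the instantiation
$\mu(r)$, with $r\in P$, given by (S2) for this fact. Its extensional atoms are
facts of $I$. Since $P$ is ICG, the elements of each body atom therefore form a
clique of the Gaifman graph. So all body atoms are covered, by
Lemma~\ref{lem:deepest}, and the head is covered by assumption. By (S1) and
Lemma~\ref{lem:complete}, $M$ satisfies $\mu(r)$. Each body literal is covered
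and is either of a lower stratum or an earlier fact, so it is true in $M$. Hence
$M$ contains the head.
\end{proof}

\subparagraph*{Running time.}
It remains to build $\Pi$ and to evaluate it by unit propagation~\cite{dg}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute $T$ of width at most $k$ by Theorem~\ref{thm:bodlaender}. It has
$O(g(k)\cdot|I|)$ bags. If $r$ has $v$ variables, then $|\spl(r)|\leq(v+1)!$, by
induction, since $v\,(1+v!)\leq(v+1)!$. The rule $r_{-x}$ has no more atoms than
$r$, and $r_x$ has at most one more. So each rule of $P^*$ has at most $p$
variables and at most $p+2$ atoms, of arity at most $p$. It has at most $(k+1)^p$
instantiations in each bag. We can thus list $\Pi$ in FPT-linear time in
$|I|\cdot|P|$. By radix sorting the facts that occur in $I$ and $\Pi$, we number
them and give each one the list of its occurrences.

Now group the rules by the stratum of their head, and process the strata in
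increasing order. In stratum $s$, discard the rules with a false literal of a
lower stratum. Give each remaining rule a counter, set to its number of body
atoms of stratum $s$. Whenever a counter is zero, add the head of its rule; if
this fact is new, decrement one counter for each of its occurrences in the
remaining bodies of this stratum. Each occurrence is handled a constant number of
times, so we obtain $\Pi(I)$ in time linear in the size of $I$ and $\Pi$. By
Proposition~\ref{prp:correct}, it suffices to test whether $\goal\in\Pi(I)$.
\end{proof}

\section{From Tree Decompositions to Vertex Orders}
\label{sec:orders}

The algorithm above uses the bags of $T$ but never its edges. We now replace the
bags by sets that are found greedily, which proves Theorem~\ref{thm:main} without
Theorem~\ref{thm:bodlaender}.

\begin{theorem}
\label{thm:poly}
Theorem~\ref{thm:main} holds with $f(k,p)=h(p)\cdot(k+1)^{p2^p}$ for a computable
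function $h$, by an algorithm that computes no tree decomposition.
\end{theorem}

Given a graph $G$, order its vertices by repeatedly deleting one of minimum
degree. This takes linear time if the vertices are kept in buckets by current
degree~\cite{mb}. Let $N(a)$ consist of $a$ and its neighbors that come later in
the order. Let $G^+$ be the graph obtained from $G$ by making each $N(a)$ a
clique. This is a \emph{fraternal augmentation}, a tool of Ne\v{s}et\v{r}il and
Ossona de Mendez~\cite{no} that is standard for finding patterns in sparse
graphs; see, e.g.,~\cite{dt}. We bound its treewidth by enlarging bags, much as
is done for circuits in the appendix of~\cite{abms}.

\begin{lemma}
\label{lem:augment}
If $G$ has a tree decomposition with bags of size at most $w$, then
$|N(a)|\leq w$ for all $a$, and $G^+$ has a tree decomposition with bags of size
at most $w^2$.
\end{lemma}

\begin{proof}
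Apply Lemma~\ref{lem:deepest} to the vertices not yet deleted. One of them has
fewer than $w$ remaining neighbors, hence so does one of minimum degree. This
gives $|N(a)|\leq w$.

Next, replace each bag $B$ by $\bigcup_{a\in B}N(a)$. The new bags have size at
most $w^2$ and cover all edges of $G^+$. Let $T_a$ be the subtree of nodes whose
old bag contains $a$. The nodes whose new bag contains $b$ form the union of
$T_b$ and of the subtrees $T_a$ for some neighbors $a$ of $b$. Each such $T_a$
meets $T_b$, so the union is connected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $G_0$ be the Gaifman graph of $I$. For $0\leq i<p$, compute the order and the
sets $N_i(a)$ of $G_i$, and let $G_{i+1}=G_i^+$, removing duplicate edges by
radix sort. Lemma~\ref{lem:augment} gives $|N_i(a)|\leq(k+1)^{2^i}$.

We redefine two terms. A fact is \emph{covered} if its elements form a clique of
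$G_0$. An instantiation is \emph{local} if its original atoms are covered and the
image of its assignment is empty or lies in some $N_i(a)$. Define $\Pi$ from
$P^*$ as before. There are $O(p\cdot|I|)$ sets $N_i(a)$, and a rule has at most
$(k+1)^{p2^{i}}$ instantiations in $N_i(a)$. Adjacency in $G_0$ can be tested in
time $O(k+1)$ from the sets $N_0(a)$. So we can build the graphs, list $\Pi$, and
evaluate it within the stated time.

The proof of Proposition~\ref{prp:correct} uses three properties of the two
terms: original atoms in $\Pi$ are covered, facts on cliques of $G_0$ are
covered, and Lemma~\ref{lem:complete} holds for the rules of $P$. The first two
now hold by definition. The third is the case $i=0$ of the following claim.
\begin{quote}
Let $r$ have at most $p-i$ variables, and let $M$ satisfy all local
instantiations of the rules of $\spl(r)$. If the original atoms of $\mu(r)$ are
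covered, and the elements of each atom of $\mu(r)$ form a clique of $G_i$, then
$M$ satisfies $\mu(r)$.
\end{quote}
We use induction on the number of variables. If there are none, then
$r\in\spl(r)$ and $\mu(r)$ is local. Otherwise $i<p$, and we split $r$ at a
variable $x$ whose image comes first in the order of $G_i$. Each element of
$\mu(\yy)$ is $\mu(x)$ or a later neighbor of it, so lies in $N_i(\mu(x))$. Hence
$\mu(r_x)$ is local. Moreover $\mu(\yy)$ is a clique of $G_{i+1}\supseteq G_i$,
so the induction hypothesis applies to $r_{-x}$ and $i+1$. Thus $M$ satisfies
$\mu(r_x)$ and $\mu(r_{-x})$, and therefore $\mu(r)$.
\end{proof}

\section{Provenance Cycluits and Automata}
\label{sec:provenance}

The circuits and automata of~\cite{abms} are of interest beyond evaluation. Both
can be recovered from the ground program $\Pi$ of Section~\ref{sec:main}; the
definitions and proofs are in Appendix~\ref{apx:proofs}. The signature is still
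fixed.

First, $\Pi$ depends only on $P$ and $T$, and $T$ also serves as a decomposition
for every subinstance of $I$. Viewing facts as OR-gates and ground rules as
AND-gates therefore gives a representation of Boolean provenance.

\begin{corollary}
\label{cor:provenance}
From an ICG-Datalog program $P$ of body size $p$ and an instance $I$ of treewidth
$k$, one can build a stratified cycluit whose inputs are the facts of $I$ and
which is true on $I'\subseteq I$ exactly when $I'\models P$. For parameters $k$
and $p$, the construction time is FPT-linear in $|I|\cdot|P|$ and the treewidth
of the cycluit is FPT-linear in $|P|$.
\end{corollary}

Second, we instantiate the same rules in every bag. Viewing the literals over a
bag as states therefore gives a stratified isotropic alternating two-way
automaton (SATWA).

\begin{corollary}
\label{cor:automaton}
From an ICG-Datalog program $P$ of body size $p$ and a number $k$, one can build
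a SATWA that accepts a tree encoding of width $k$ exactly when the encoded
instance satisfies $P$. For parameters $k$ and $p$, the construction time is
FPT-linear in $|P|$.
\end{corollary}

\section{Conclusion}

We have shown that ICG-Datalog, parameterized by body size and instance
treewidth, can be evaluated in FPT-linear time by splitting rules in all orders
and grounding them inside bags. The combinatorial content of the theorem comes
down to Lemma~\ref{lem:deepest}, applied once for each variable of a rule.

Two questions remain. Our proof needs negated atoms to be covered, and we do not
know an equally short argument for the unguarded negation allowed
in~\cite{abmsjournal}. Also, the exponent $p2^p$ in Theorem~\ref{thm:poly} comes
from repeated squaring, whereas the exponent is $p$ when a tree decomposition is
given. It would be interesting to close this gap with an elementary algorithm.

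\appendix

\section{Proofs for Section~\ref{sec:provenance}}
\label{apx:proofs}

In both corollaries, a bag may contain elements that occur in no fact of the
instance at hand. The proof of Proposition~\ref{prp:correct} is unchanged if
variables range over a finite set $D\supseteq\dom(I)$, with the extra elements
added to the Gaifman graph as isolated vertices.

To make the answer independent of $D$, we first modify $P$. We add a unary
predicate $\Dom$ of stratum~$1$, with the rules
$\Dom(x_i)\leftarrow R(x_1,\ldots,x_m)$ for all $R\in\sigma$ and all positions
$i$. We also add $\Dom(x)$ to the body of every other rule, for each of its
variables $x$. The program remains ICG, its body size is bounded by a function of
$p$, and its rules can only fire on elements of $\dom(I)$. Below, $P$ denotes
this modified program.

\subsection{Cycluits}

A \emph{stratified cycluit}~\cite{abms} is a directed graph of input, AND-, OR-,
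and NOT-gates, with a distinguished output gate. Gates have levels, and level $0$
consists of the inputs. Levels do not decrease along wires, and increase strictly
along the single wire into a NOT-gate. The cycluit is evaluated level by level,
by first setting the NOT-gates and then taking the least fixpoint of the other
gates. Its treewidth is that of the underlying graph.

\begin{proof}[Proof of Corollary~\ref{cor:provenance}]
Build $T$ and $\Pi$ as in Section~\ref{sec:main}. Create an input gate for each
fact of $I$, and an OR-gate for $\goal$ and for each other fact that occurs in
$\Pi$ but not in $I$. For each ground rule, create an AND-gate that feeds the gate
of its head. Its inputs are the gates of its body atoms, through a new NOT-gate
for each negated atom. An OR-gate for a fact of stratum $s$ has level $s+1$, and
the gates of a rule have the level of its head. The output is the gate of
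$\goal$.

When the true inputs are the facts of $I'\subseteq I$, evaluating this cycluit is
exactly the computation of $\Pi(I')$. By Proposition~\ref{prp:correct}, applied
to $I'$ with $D=\dom(I)$, the output is true if and only if $I'\models P$.

For the treewidth, place at each node of $T$ the gates of all facts and ground
rules whose elements lie in its bag. Their number is FPT-linear in $|P|$. Each
wire appears at a node together with its rule. The nodes holding a given gate form
a nonempty intersection of subtrees of $T$, which is a subtree.
\end{proof}

\subsection{Automata}

We recall the notions of~\cite{abms}. Fix a set of $2k+2$ \emph{names}. A
\emph{tree encoding of width $k$} is a rooted binary tree in which each node $n$
has a label $(d_n,s_n)$. Here $d_n$ is a set of at most $k+1$ names, and $s_n$ is
either empty or one $\sigma$-fact over $d_n$. For each name, each maximal
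connected set of nodes that carry it stands for a distinct element. We write
$\dec_n$ for the resulting injection from $d_n$ to elements. The encoded instance
$I$ consists of the facts $\dec_n(s_n)$, and the sets $\dec_n(d_n)$ are the bags
of a tree decomposition $T$.

A SATWA has a finite set of states, an initial state, and a transition
$\Delta(q,\ell)$ for each state $q$ and label $\ell$. We only need the special
case where each transition is either a disjunction of conjunctions of states or a
single negated state. States have levels. Those in $\Delta(q,\ell)$ have level at
most that of $q$, and strictly less if negated. Acceptance at a node $n$ with
label $\ell$ is defined level by level, as the least relation such that:
\begin{itemize}[itemsep=0pt]
\item if $\Delta(q,\ell)=\lnot q'$, then $q$ accepts at $n$ when $q'$ does not;
\item otherwise, $q$ accepts at $n$ when, for some conjunction of
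$\Delta(q,\ell)$, each of its states accepts at $n$ or at some neighbor of $n$.
\end{itemize}
The tree is accepted if the initial state accepts at the root.

\begin{proof}[Proof of Corollary~\ref{cor:automaton}]
Create a state $q_L$ for each literal $L$ over the predicates of $\sigma$ and
$P^*$ whose arguments are names. The initial state is $q_{\goal}$. For a fact $F$
of stratum $j$, give $q_F$ level $2j$ and $q_{\lnot F}$ level $2j+1$, and then
renumber the levels consecutively. On a label $(d,s)$, the transition of $q_L$ is
false if $L$ uses a name outside $d$. Otherwise, the transition of $q_{\lnot F}$
is $\lnot q_F$, and the transition of $q_F$ is true if $s=F$, and is
\[
q_F\ \lor\ \bigvee_{\rho}\ \bigwedge_{L\text{ in the body of }\rho}q_L
\]
if $s\neq F$. Here $\rho$ ranges over the instantiations of rules of $P^*$ with
values in $d$ and head $F$. The number of labels depends only on $k$. For each
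label, each instantiation contributes to one transition. So the construction is
FPT-linear in $|P|$.

Fix a tree encoding, let $D$ be the union of its bags, and let $M=\Pi(I)$. We
claim that $q_L$ accepts at $n$ if and only if the names of $L$ are in $d_n$ and
$\dec_n(L)$ is true in $M$. By Proposition~\ref{prp:correct}, this proves the
corollary. We use induction on levels. The claim for $\lnot F$ follows at once
from the claim for $F$, so consider a fact $F$.

For the forward direction, use induction on the order in which acceptances are
derived. A name present at two adjacent nodes stands for the same element at
both. So if $q_F$ accepts at $n$, then $\dec_n(F)$ is in $I$, or is already known
to be in $M$, or is the head of a rule of $\Pi$ whose body is true in $M$. In each
case it is in $M$.

For the converse, use induction on the order in which facts enter $M$. The fact
$\dec_n(F)$ is either encoded at some node $m$, or derived as in (S2) by a rule
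instantiated in the bag of some node $m$. Its elements lie in all bags between
$n$ and $m$, and keep their names along this path. In the first case, $q_F$
accepts at $m$ directly. In the second case, the states of the body literals
accept at $m$ by the induction hypotheses, hence so does $q_F$. The disjunct
$q_F$ then carries acceptance along the path from $m$ to $n$.
\end{proof}

\end{document}
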